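\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SSI}{\mathrm{SSI}}
\newcommand{\PBI}{\mathrm{PBI}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Approximating typical power distributions]{Approximating typical power
distributions by weighted games: the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inverse power index problem asks for a weighted game whose power
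distribution is as close as possible to a given target. We determine the
exponential order of the unavoidable error when the target for $n$ voters is
drawn uniformly from the simplex. For the Shapley-Shubik and the
Penrose-Banzhaf index, the error is $2^{-n}$ up to a polynomial factor, with
probability tending to one. A quota of one half suffices, and no power index
admits a better exponent. If the relative quota is fixed at $q\in(0,1)$, the
typical error for the Shapley-Shubik index is $2^{-(h(q)+o(1))n}$, where $h$ is
the binary entropy function.
\end{abstract}

\maketitle

\section{Introduction}

Three partners have provided 50\%, 30\%, and 20\% of the capital of a joint
venture and want influence on its board to be divided in the same proportions.
They may choose any voting weights and any quota, and they measure influence by
the Shapley-Shubik index. Up to order, only four distributions are available:
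$(1,0,0)$, $(\frac12,\frac12,0)$, $(\frac23,\frac16,\frac16)$, and
$(\frac13,\frac13,\frac13)$. Each of them misses the target by at least
$\frac13$ in the $\Vert\cdot\Vert_1$-distance. A larger body has many more
voting rules at its disposal. We ask how much this helps.

Let $\Sigma=\{w\in\R^n_{\ge0}:\Vert w\Vert_1=1\}$, and let $[q;w]$ be the
weighted game with quota $q$ and weights $w$. For a power index $\varphi$ and a
target $t\in\Sigma$ put
$$
  d_\varphi(t,q)=\min_{w\in\Sigma}\Vert\varphi([q;w])-t\Vert_1
  \qquad\text{and}\qquad
  d_\varphi(t)=\min_{0<q\le1}d_\varphi(t,q).
$$
These are the optimal values of the \emph{inverse power index problem} with a
prescribed and with a free quota. The two classical choices for $\varphi$ are
the Shapley-Shubik index $\SSI$ and the normalized Penrose-Banzhaf index $\PBI$.

The obvious attempt is to use the target as the weight vector. Kurz
\cite{kurz2018} studied inequalities of the form
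\begin{equation}
  \label{eq_kurz}
  \Vert\varphi([q;w])-w\Vert_1\le\frac{c\,\max_i w_i}{\min\{q,1-q\}}
\end{equation}
and proved them for the nucleolus and for representation-compatible indices. For
the Shapley-Shubik index, convergence of power to weights is a theorem of Neyman
\cite{neyman}, although (\ref{eq_kurz}) itself fails for both classical indices
\cite{kurzdiam,kurznote}. In any case, an estimate of this form cannot certify
an error of smaller order than $1/n$.

Some targets remain hard when the weights are optimized. Alon and Edelman
\cite{alon} found targets for which $d_{\PBI}(t)$ stays bounded away from zero,
see \cite{kurz2016} for other indices. Computations suggest that typical targets
behave much better. For $n=15$ and the Penrose-Banzhaf index, Kurz and Napel
\cite[Section 5.2]{kurznapel} reached a median error of $0.0011$ on randomly
sampled grid points. The question of how densely the attainable power vectors
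fill the simplex is raised in \cite[Section 7]{kurz2012} and
\cite[Section 4]{kurz2014}. The approximation algorithms of \cite{dds,odonnell}
do not answer it, since their guarantees presuppose that a good game exists.

We answer this question for typical targets. Let
$h(q)=-q\log_2q-(1-q)\log_2(1-q)$.

\begin{Theorem}
  \label{thm_main}
  Let $t$ be uniformly distributed on $\Sigma$.
  \begin{itemize}
    \item[(i)] There are absolute constants $c,C>0$ such that for
    $\varphi\in\{\SSI,\PBI\}$, with probability $1-O(n^{-2})$,
    $$
      c\,n\,2^{-n}\le d_\varphi(t)\le d_\varphi(t,\tfrac12)\le n^C\,2^{-n}.
    $$
    The lower bound holds with this probability for any given power index.
    \item[(ii)] For each fixed $q\in(0,1)$ there is a constant $C_q$ such that,
    with probability at least $1-C_q/n$,
    $$
      \bigl|\log_2 d_{\SSI}(t,q)+h(q)\,n\bigr|\le C_q\sqrt{n\ln n}.
    $$
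  \end{itemize}
\end{Theorem}

Thus each voter contributes asymptotically one binary digit of accuracy under
simple majority. For the Shapley-Shubik index a qualified majority has a precise
price: each voter contributes only $h(q)$ digits, which is about $0.92$ for
$q=\frac23$ and $0.81$ for $q=\frac34$. We prove part (i) and the upper bound in
part (ii) for a wider class of random targets, see
Definition~\ref{def_admissible}.

The upper bound rests on a volume argument. We blur the quota at a scale only
slightly larger than the desired error. The blurred index is the gradient of a
convex function, up to normalization, and so it is injective wherever its
Jacobian is nonsingular. For most weights this Jacobian is close to that of an
explicit smooth map. Hence the images of these weights fill almost all of the
available volume, and almost every target is hit exactly by the blurred index.
The smooth map is needed only with polynomial precision. The lower bound in (i)
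follows by counting games. The lower bound in (ii) uses a tiling of the simplex
by zonotopes.

Several ingredients have earlier sources. The convexity is a form of the argument
behind Chow's theorem \cite{chow}, which was adapted to the Shapley-Shubik index
in \cite{dds}. Second moment estimates for subset sums at scale $2^{-n}$ are
familiar from number partitioning \cite{bcp,kklo}. Expressions for
Shapley-Shubik power that do not depend on the quota occur for interior oceanic
games \cite{milnor} and for random weights \cite{filmus}. The packing argument in
Lemma~\ref{lemma_lines} uses Minty's parametrization of monotone maps
\cite{minty}.

Section~\ref{sec_prelim} fixes the notation and lists the standard tools.
Section~\ref{sec_main} contains the bounds: Theorem~\ref{thm_main} is the
combination of Proposition~\ref{prop_lower}, Theorem~\ref{thm_upper}, and
Theorem~\ref{thm_entropy}. Consequences for integer weights and for general
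simple games are drawn in Section~\ref{sec_implications}, and open questions are
listed in Section~\ref{sec_conclusion}. The analytic estimates are proved in
Appendix~\ref{sec_delayed}.

\section{Preliminaries}
\label{sec_prelim}

\subsection{Weighted games and power indices}

Let $N=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. A \emph{simple game} is a
monotone map $v\colon2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. In the
\emph{weighted game} $[\tau;x]$, where $x\in\R_{\ge0}^n$ and $0<\tau\le x(N)$, we
have $v(S)=1$ exactly if $x(S)\ge\tau$. A \emph{power index} assigns a vector in
$\R^n$ to each weighted game.

We treat the two classical indices together, following Owen \cite{owen}. Let
$\nu$ be the uniform distribution on $[0,1]$ in the case of $\SSI$, and the point
mass at $\frac12$ in the case of $\PBI$. A \emph{random coalition} in
$A\subseteq N$ is formed by drawing $p$ from $\nu$ and then including each member
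of $A$ independently with probability $p$. For a random coalition $S$ in
$N\setminus\{i\}$ put
$$
  b_i(v)=\E\bigl[v(S\cup\{i\})-v(S)\bigr].
$$
Then $\varphi(v)=b(v)/\Vert b(v)\Vert_1$ in both cases, and
$\Vert b(v)\Vert_1=1$ in the case of $\SSI$.

Let $\one_S$ be the incidence vector of $S$, let $\one=\one_N$, and let
$V=\{x\in\R^n:x(N)=0\}$. For $s=|S|$ with $0<s<n$ we set
$$
  u_S=\one_S-\tfrac sn\one\in V,\qquad \mu_S=\frac{(s-1)!\,(n-s-1)!}{(n-1)!}.
$$
Collecting the coefficients of $v(S)$ gives, cf.\ \cite[Lemma 8]{dds},
\begin{align}
  b(v)&=\tfrac1n\one+\sum_{\emptyset\ne S\ne N}\mu_S\,v(S)\,u_S
    &&\text{for }\SSI,\label{eq_ssi}\\
  b(v)&=2^{2-n}\sum_{S\subseteq N}v(S)\left(\one_S-\tfrac12\one\right)
    &&\text{for }\PBI.\label{eq_pbi}
\end{align}

\subsection{Tools from probability and analysis}

For matrices, $\Vert\cdot\Vert$ is the Euclidean operator norm. We write $T'$ for
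the Jacobian matrix of a map $T$, and $e_i$ for the unit vectors. If a
$C^1$-map $T$ is injective on a Borel set $A$, then
$\int_{T(A)}\rho=\int_A(\rho\circ T)\,|\det T'|$ for all measurable $\rho\ge0$.

If $S$ contains each voter independently with probability $p$, then Hoeffding's
inequality \cite{hoeffding} states that for $a\in\R^n$ and $r>0$
\begin{equation}
  \label{eq_hoeffding}
  \Pr\bigl(|a(S)-p\,a(N)|\ge r\bigr)\le2\exp\bigl(-2r^2/\Vert a\Vert_2^2\bigr).
\end{equation}

Functions $f$ of bounded variation on $\R$ are taken right-continuous, and $|df|$
is the variation measure, so that $|f(y)-f(z)|\le|df|([y,z])$ for $y\le z$. If
$Y$ has a density of total variation at most $A$, then this density is bounded by
$A$, and
\begin{equation}
  \label{eq_char}
  \bigl|\E e^{\ii\xi Y}\bigr|\le\frac{A}{|\xi|},\qquad
  \E(1-\cos\xi Y)\ge\min\Bigl\{\frac12,\frac{\xi^2}{32A^2}\Bigr\}.
\end{equation}
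The first bound is integration by parts. It implies the second for
$|\xi|\ge2A$, and repeated use of $1-\cos2y\le4(1-\cos y)$ covers smaller $\xi$.

Finally, there are at most $2\sum_{k=0}^n\binom{2^n-1}{k}\le2(e2^n/n)^n$
threshold functions of $n$ variables \cite{cover}, and hence at most that many
weighted games.

\section{Bounds for the distance to a typical target}
\label{sec_main}

\subsection{Random targets}

\begin{Definition}
  \label{def_admissible}
  Let $B\ge1$. A random target $t$ is \emph{$B$-admissible} if $t=X/X(N)$, where
  $X_1,\dots,X_n$ are independent non-negative random variables whose densities
  $f_j$ on $\R$ satisfy $\int(1+y)^{17}\,|df_j|(y)\le B$.
\end{Definition}

Exponential variables give the uniform distribution on $\Sigma$. Their square
roots give the targets of Penrose's square root rule for uniformly random
population shares. Another example is $X_j=a_j+U_j$, with arbitrary
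$a_j\in[0,1]$ and independent noise $U_j$ that is uniform on $[0,\kappa]$ for a
fixed $\kappa>0$.

From now on $c$ and $C$ denote positive constants that depend only on $B$ and $q$
and may change from line to line. The same dependence is allowed in $O(\cdot)$.
We assume that $n$ is large in terms of $B$ and $q$, since otherwise our
probability estimates are trivial. For $M\ge1$ consider the open convex set
$$
  \Omega_M=\Bigl\{x\in\R_{>0}^n: x(N)>n/M,\ \sum_j x_j^4<Mn\Bigr\}.
$$
For an admissible target we have $f_j(y)\le|df_j|([y,\infty))\le B$. Hence
$\E X_j\ge1/(2B)$ and $\E X_j^{16}\le B$. We fix $M=4B$. Markov's inequality for
the fourth moments of the two centered sums gives
\begin{equation}
  \label{eq_regular}
  \Pr(X\notin\Omega_M)=O(n^{-2}).
\end{equation}
We will look for weights in the larger set $\Omega=\Omega_{16M}$, and we always
write $R=x(N)$. For $x\in\Omega$ we have
\begin{equation}
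  \label{eq_moments}
  \max_j x_j\le Cn^{1/4},\qquad cn\le\sum_j x_j^k\le Cn\quad(k=1,2,3),
\end{equation}
and this remains true if up to two coordinates are deleted.

\subsection{A lower bound for arbitrary power indices}

\begin{Lemma}
  \label{lemma_count}
  Let $t$ be $B$-admissible, $\mathcal P\subseteq\R^n$ be finite, and $\theta>0$.
  The probability that $\Vert t-a\Vert_1\le\theta$ for some $a\in\mathcal P$ is at
  most $|\mathcal P|\,(C\theta)^{n-1}+O(n^{-2})$.
\end{Lemma}
\begin{proof}
  By (\ref{eq_regular}) we may restrict ourselves to $X(N)\le Mn$. The density of
  $X$ is at most $B^n$, and for $x=Rt$ we have
  $dx=R^{n-1}\,dR\,dt_1\cdots dt_{n-1}$. So each $a$ contributes at most
  $B^n\cdot\frac{(Mn)^n}{n}\cdot\frac{(2\theta)^{n-1}}{(n-1)!}\le(C\theta)^{n-1}$.
\end{proof}

The number of weighted games is at most $2(e2^n/n)^n\le(C2^n/n)^{n-1}$, so we
obtain:

\begin{Proposition}
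  \label{prop_lower}
  For each $B$ there is a $c>0$ such that, for each power index $\varphi$ and each
  $B$-admissible target $t$, we have $d_\varphi(t)\ge cn2^{-n}$ with probability
  $1-O(n^{-2})$.
\end{Proposition}

\subsection{Upper bounds for the two classical indices}
\label{subsec_upper}

The parameter $\theta$ in the next theorem allows the weights to be rounded. For
Theorem~\ref{thm_main} only $\theta=0$ is needed.

\begin{Theorem}
  \label{thm_upper}
  Let $\varphi=\SSI$ and $0<q<1$, or let $\varphi=\PBI$ and $q=\frac12$. For each
  $B$ there is a constant $C$ such that the following holds with
  $$
    r_n=\begin{cases} n^C2^{-n}&\text{if }q=\frac12,\\
    2^{-h(q)n+C\sqrt{n\ln n}}&\text{otherwise.}\end{cases}
  $$
  Let $t$ be $B$-admissible and $\theta\ge0$. With probability at least
  $1-Cn^{-2}$ there is a $w\in\Sigma$ such that
  \begin{itemize}
    \item[(a)] $\Vert\varphi([q;\tilde w])-t\Vert_1\le r_n+n^5\theta$ for all
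    $\tilde w\in\Sigma$ with $\Vert\tilde w-w\Vert_1\le\theta$;
    \item[(b)] $\Vert w-t\Vert_1\le C/n$, and $|w_j-t_j|\le t_j/2+Cn^{-5}$ for
    all $j$.
  \end{itemize}
\end{Theorem}

The proof compares two maps $T,\Psi\colon\Omega\to\R^n$. Let $L$ be a large
constant, which will be chosen in Lemma~\ref{lemma_local}, and put
$$
  \varepsilon=L\sqrt{\frac{\ln n}{n}},\qquad
  \lambda=\sqrt{\frac{L\ln n}{n}},\qquad
  h_-=\min_{|p-q|\le3\varepsilon}h(p),\qquad
  \eta=n^L\,2^{-nh_-}.
$$
We have $h_-\ge h(q)-C\varepsilon$ in general and $h_-\ge1-C\varepsilon^2$ for
$q=\frac12$. Thus $n^4\eta\le r_n$ for a suitable constant in $r_n$.

\smallskip\noindent\emph{The blurred index.}
Let $Z$ be a random variable with density $\max\{1-|z|,0\}$, independent of all
coalitions. For $J\subseteq N$ with $1\le|J|\le2$, let $g_J$ be the density of
$x(S)+\eta Z$, where $S$ is a random coalition in $N\setminus J$. We define
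$\bar b(x)=\E\,b([qR+\eta Z;x])$, so that
\begin{equation}
  \label{eq_blur}
  \bar b_i(x)=\int_{qR-x_i}^{qR}g_{\{i\}}(\tau)\,d\tau.
\end{equation}
For $\SSI$ put $\omega=0$. For $\PBI$ we need the small correction
$$
  \omega(x)=-\frac{4\eta}{R}\,\E\bigl[Z\cdot1\{x(S)\ge R/2+\eta Z\}\bigr]
  \in[0,4\eta/R],
$$
where $S$ is a random coalition in $N$. Finally let
$$
  \beta(x)=\bar b(x)+\omega(x)\one,\qquad
  T(x)=R\cdot\frac{\beta(x)}{\Vert\beta(x)\Vert_1}.
$$
Since $Z$ has a continuous density, $T$ is a $C^1$-map.

\begin{Lemma}
  \label{lemma_injective}
  The map $T$ is injective on $\{x\in\Omega:\det T'(x)\ne0\}$.
\end{Lemma}
\begin{proof}
  Suppose that $T(x)=T(\tilde x)$. Then $x(N)=\tilde x(N)=:r$. It suffices to show
  that $T$ is constant on the segment from $x$ to $\tilde x$, since then
  $T'(x)(\tilde x-x)=0$. Put $Q=q+\eta Z/r$ and
  $$
    F(y)=\sum_{S}m_S\,\E\max\{y(S)-Q\,y(N),\,0\}.
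  $$
  Here $m_S=\mu_S$ and $m_\emptyset=m_N=0$ for $\SSI$, while $m_S=2^{2-n}$ for
  $\PBI$. The function $F$ is convex and positively homogeneous, and for $y(N)>0$
  $$
    \nabla F(y)=\sum_S m_S\,\E\bigl[1\{y(S)\ge Q\,y(N)\}\,(\one_S-Q\one)\bigr].
  $$
  Recall that the gradient of a differentiable convex function takes each value on
  a convex set.

  For $\SSI$, Equation~(\ref{eq_ssi}) shows that $\beta-\frac1n\one$ is the
  gradient of the restriction of $F$ to the hyperplane $y(N)=r$. As $T=r\beta$
  there, the claim follows.

  For $\PBI$, Equation~(\ref{eq_pbi}) gives $\nabla F=\beta$ on this hyperplane.
  So $\nabla F(\tilde x)=\alpha\nabla F(x)$ for some $\alpha>0$. Homogeneity and
  convexity yield
  $$
    0<F(\tilde x)=\langle\nabla F(\tilde x),\tilde x\rangle
    =\alpha\langle\nabla F(x),\tilde x\rangle\le\alpha F(\tilde x).
  $$
  Hence $\alpha\ge1$, and $\alpha=1$ by symmetry. So $\nabla F$, and with it $T$,
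  is constant on the segment.
\end{proof}

\noindent\emph{The smooth model.}
We replace $g_J$ by
\begin{align*}
  g_J^*(\tau)&=\gamma_J:=\int_0^{8\lambda}\prod_{k\notin J}(1-yx_k)\,dy
    &&\text{for }\SSI,\\
  g_J^*(\tau)&=\frac1{2\pi}\int_{-\lambda}^{\lambda}e^{-\ii\xi\tau}
    \prod_{k\notin J}\frac{1+e^{\ii\xi x_k}}{2}\,d\xi &&\text{for }\PBI,
\end{align*}
and set
$$
  b_i^*(x)=\int_{qR-x_i}^{qR}g^*_{\{i\}}(\tau)\,d\tau,\qquad
  \Psi(x)=R\cdot\frac{b^*(x)}{\Vert b^*(x)\Vert_1}.
$$
This map is close to the identity.

\begin{Lemma}
  \label{lemma_model}
  For $x\in\Omega$ we have $b^*(x)\in\R^n_{>0}$ and
  $$
    |\Psi_j(x)-x_j|\le\min\Bigl\{\frac{x_j}4,\frac{C(1+x_j)^3}{n}\Bigr\},\quad
    \Vert\Psi'(x)-I\Vert\le\frac12,\quad 0<\det\Psi'(x)\le C.
  $$
  Moreover, $\Psi$ is injective and $\Psi(\Omega)\supseteq\Omega_M$.
\end{Lemma}
\begin{proof}
  This follows by differentiation under the integral sign. The computation is
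  given in Appendix~\ref{sec_delayed}.
\end{proof}

For most weights, $T$ is polynomially close to $\Psi$, including first
derivatives, and exponentially close to the true index.

\begin{Lemma}
  \label{lemma_good}
  Let $\theta\ge0$, and let $Y_1,\dots,Y_n$ be independent and non-negative with
  densities of total variation at most $3B$. There is a Borel set
  $\cG\subseteq\Omega$ with $\Pr(Y\in\Omega\setminus\cG)=O(n^{-2})$ such that each
  $x\in\cG$ satisfies
  \begin{equation}
    \label{eq_close}
    \Vert T(x)-\Psi(x)\Vert_\infty\le n^{-4},\qquad
    \bigl\Vert(T'(x)-\Psi'(x))|_V\bigr\Vert\le n^{-4},
  \end{equation}
  and, for all $\tilde w\in\Sigma$ with $\Vert\tilde w-x/R\Vert_1\le\theta$,
  \begin{equation}
    \label{eq_round}
    \Vert\varphi([q;\tilde w])-T(x)/R\Vert_1\le n^4\eta+n^5\theta.
  \end{equation}
\end{Lemma}
\begin{proof}
  The main step is a local limit theorem for $g_J$, see
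  Appendix~\ref{sec_delayed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
  Let $\rho(x)=\prod_jf_j(x_j)$ be the density of $X$. We will show that
  $X\in T(\cG)$ with probability $1-O(n^{-2})$.

  First we choose the variables $Y_j$. By Lemma~\ref{lemma_model} there is a
  constant $C_1$ such that, for $x\in\Omega$, every $s$ between $x_j$ and
  $\Psi_j(x)$ satisfies $|x_j-s|\le C_1(1+s)^3/n$. For $y\ge0$ put
  $$
    f_j^+(y)=f_j(y)+\int1\bigl\{|y-s|\le C_1(1+s)^3/n\bigr\}\,|df_j|(s),
  $$
  and put $f_j^+(y)=0$ for $y<0$. Then $f_j(\Psi_j(x))\le f_j^+(x_j)$. The added
  term is a mixture of indicator functions of intervals. So $f_j^+$ has total
  variation at most $3B$, and $1\le\int f_j^+\le1+C/n$. Let the $Y_j$ be
  independent with densities proportional to $f_j^+$, and let $\cG$ be given by
  Lemma~\ref{lemma_good}. On $\Omega$, the function $(\rho\circ\Psi)\det\Psi'$ is
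  at most $C$ times the density of $Y$. Since $\Psi(\Omega)\supseteq\Omega_M$, we
  get
  \begin{equation}
    \label{eq_cover}
    \Pr(X\notin\Psi(\cG))\le\Pr(X\notin\Omega_M)
    +\int_{\Omega\setminus\cG}(\rho\circ\Psi)\det\Psi'=O(n^{-2}).
  \end{equation}

  Next we pass from $\Psi$ to $T$. Both maps preserve the coordinate sum. So their
  Jacobian matrices leave $V$ invariant and have the same determinants as their
  restrictions to $V$. From (\ref{eq_close}) and $\Vert(\Psi')^{-1}\Vert\le2$ we
  obtain
  $$
    \det T'\ge(1-2n^{-4})^n\det\Psi'\ge(1-2n^{-3})\det\Psi'>0\qquad\text{on }\cG.
  $$
  Hence $T$ is injective on $\cG$ by Lemma~\ref{lemma_injective}. Let
  $$
    f_j^-(y)=\max\bigl\{f_j(y)-|df_j|([y-n^{-4},y+n^{-4}]),\,0\bigr\},\qquad
    \rho^-(x)=\prod_jf_j^-(x_j).
  $$
  Then $\rho^-\le\rho$ and $\int\rho^-\ge1-2Bn^{-3}$. By (\ref{eq_close}) we have
  $\rho\circ T\ge\rho^-\circ\Psi$ on $\cG$. Changing variables twice gives
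  \begin{align*}
    \Pr(X\in T(\cG))&=\int_{\cG}(\rho\circ T)\det T'
    \ge(1-2n^{-3})\int_{\cG}(\rho^-\circ\Psi)\det\Psi'\\
    &=(1-2n^{-3})\int_{\Psi(\cG)}\rho^-\ \ge\ \Pr(X\in\Psi(\cG))-O(n^{-3}).
  \end{align*}
  By (\ref{eq_cover}) this is $1-O(n^{-2})$.

  If $X=T(x)$ with $x\in\cG$, then $t=T(x)/R$, and we take $w=x/R$. Statement (a)
  is (\ref{eq_round}). Statement (b) follows from (\ref{eq_moments}) and
  $|X_j-x_j|\le|\Psi_j(x)-x_j|+n^{-4}$ together with Lemma~\ref{lemma_model}.
\end{proof}

\subsection{A matching lower bound for a prescribed quota}

\begin{Theorem}
  \label{thm_entropy}
  Fix $0<q<1$ and let $t$ be uniformly distributed on $\Sigma$. With probability
  $1-O(1/n)$ we have $d_{\SSI}(t,q)\ge2^{-h(q)n-C\sqrt{n\ln n}}$.
\end{Theorem}

In this subsection we work in the affine hull of $\Sigma$, with Euclidean
distances and volumes. We write $\Sigma^\circ$ for the interior of $\Sigma$, and
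sums run over $\emptyset\ne S\ne N$. The hyperplanes $H_S=\{w:w(S)=q\}$ have
normal vectors $u_S$. Their intersections of dimension zero and one will be called
\emph{vertices} and \emph{lines}. Consider the convex function
$G(w)=\sum_S\mu_S\max\{w(S)-q,0\}$ and its shifted subdifferential, the zonotope
$$
  P(w)=\tfrac1n\one+\partial G(w)
  =\tfrac1n\one+\sum_{w(S)>q}\mu_Su_S+\sum_{w(S)=q}[0,\mu_Su_S].
$$
By (\ref{eq_ssi}) we have $\SSI([q;w])\in P(w)$ for $w\in\Sigma$. For
$w\in\Sigma^\circ$, the set $P(w)$ is the convex hull of the Shapley-Shubik
vectors of the open cells of the arrangement adjacent to $w$. In particular
$P(w)\subseteq\Sigma$. Convexity of $G$ gives
\begin{equation}
  \label{eq_monotone}
  \langle z-\tilde z,w-\tilde w\rangle\ge0
  \qquad\text{for }z\in P(w),\ \tilde z\in P(\tilde w).
\end{equation}
For a line $\ell$, the zonotope $P_\ell=\sum_{H_S\supseteq\ell}[0,\mu_Su_S]$ is
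orthogonal to $\ell$. Let $a(\ell)$ be its $(n-2)$-dimensional volume. The set
$P(w)$ is full-dimensional exactly if $w$ is a vertex. In that case its facets are
two translates of $P_\ell$ for each line $\ell$ through $w$.

\begin{Lemma}
  \label{lemma_lines}
  We have $\sum_\ell a(\ell)\cdot\operatorname{length}(\ell\cap\Sigma^\circ)
  \le en\vol(\Sigma)$.
\end{Lemma}
\begin{proof}
  The sets $(1-\frac1n)P(w)+\frac1nw$ with $w\in\Sigma^\circ$ lie in $\Sigma$, and
  they are pairwise disjoint by (\ref{eq_monotone}). The vertices divide
  $\ell\cap\Sigma^\circ$ into open segments, on each of which $P(w)$ is a fixed
  translate of $P_\ell$. As $w$ runs through these segments, our sets fill prisms
  of total volume
  $\frac1n(1-\frac1n)^{n-2}a(\ell)\operatorname{length}(\ell\cap\Sigma^\circ)$.
  Segments on different lines are disjoint, so we may sum over $\ell$.
\end{proof}

\begin{Lemma}
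  \label{lemma_tile}
  There is a constant $C_0$ such that, with probability $1-O(1/n)$, the uniform
  target $t$ lies in $P(w)$ for a vertex $w$ in the convex set
  $$
    U=\bigl\{w\in\Sigma:\min_jw_j\ge n^{-4},\ \Vert w\Vert_2^2\le C_0/n\bigr\}.
  $$
\end{Lemma}
\begin{proof}
  With probability $1-O(1/n)$ we have $\min_jt_j\ge n^{-3}$ and, by
  (\ref{eq_regular}), $\Vert t\Vert_2^2\le C/n$. In that case the $2n$ points
  $t^{j,\pm}=t\pm n^{-4}(e_j-\frac1n\one)$ lie in $\Sigma$. Lebesgue measure is
  translation invariant. So, outside a further event of probability $O(1/n)$, the
  conclusion of Theorem~\ref{thm_upper} with $\theta=0$ holds for all these
  points. Let $w^{j,\pm}$ be the corresponding weights.

  Let $w$ minimize $G(w)-\langle t,w\rangle$ over $\Sigma$. For
  $\tilde w\in\Sigma$ and $\tilde z\in P(\tilde w)$ we have
  $$
    \langle t,\tilde w-w\rangle\le G(\tilde w)-G(w)
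    \le\langle\tilde z,\tilde w-w\rangle.
  $$
  We take $\tilde w=w^{j,\pm}$ and $\tilde z=\SSI([q;\tilde w])$. Since
  $\Vert\tilde z-t^{j,\pm}\Vert_1\le r_n$, we get
  $\pm n^{-4}(w_j^{j,\pm}-w_j)+r_n\ge0$, that is,
  $$
    w_j^{j,-}-n^4r_n\le w_j\le w_j^{j,+}+n^4r_n.
  $$
  By Theorem~\ref{thm_upper}(b) this implies $t_j/4\le w_j\le2t_j$, so that
  $w\in U$. As the minimizer is an interior point, $t\in P(w)$. The finitely many
  sets $P(w)$ that belong to non-vertices have volume zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_entropy}]
  Let $\theta>0$. Call a point \emph{close} if it has Euclidean distance at most
  $\theta$ from $\SSI([q;\tilde w])$ for some $\tilde w\in\Sigma$. We bound the
  volume of the close points in $P(w)$ for a vertex $w\in U$.

  Let $A(w)$ be the set of points of $P(w)$ within distance $\theta$ of its
  boundary. For $\tilde w\ne w$, Inequality~(\ref{eq_monotone}) shows that
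  $\SSI([q;\tilde w])$ is not in the interior of $P(w)$. So each close point of
  $P(w)$ lies in $A(w)$ or in the ball of radius $\theta$ around $\SSI([q;w])$. A
  chord of $P(w)$ of length $l$ meets this ball in length at most
  $\min\{2\theta,l\}$, and it meets $A(w)$ in at least that length. Hence the close
  points of $P(w)$ have volume at most $2\vol A(w)$.

  Each point of $A(w)$ lies in a right prism over its nearest facet. The height of
  the prism can be taken to be the smaller of $\theta$ and the width of $P(w)$
  normal to that facet. The width in the direction of a line $\ell\ni w$ is at
  most $\sqrt n\sum\mu_S$, summed over the $S$ with $H_S\cap\ell=\{w\}$. Summing
  over all vertices in $U$, we find that the close points in their zonotopes have
  volume at most
  \begin{equation}
    \label{eq_layer}
    4\sqrt n\sum_{\ell\,:\,\ell\cap U\ne\emptyset}a(\ell)
    \sum_{S\,:\,H_S\cap\ell\cap U\ne\emptyset}\min\{\theta,\mu_S\}.
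  \end{equation}
  A line that meets $U$ has length at least $n^{-4}$ in $\Sigma^\circ$. By
  Lemma~\ref{lemma_lines}, the numbers $a(\ell)$ in (\ref{eq_layer}) therefore sum
  to at most $en^5\vol(\Sigma)$.

  It remains to bound the inner sum. For a large constant $L_1$ put
  $$
    \varepsilon_1=L_1\sqrt{\frac{\ln n}{n}},\qquad
    h_+=\max_{|p-q|\le\varepsilon_1}h(p),\qquad \theta=n^{-8}\,2^{-nh_+}.
  $$
  At most $n2^{nh_+}$ coalitions have a size $s$ with
  $|s/n-q|\le\varepsilon_1$. They contribute at most $n^{-7}$.

  For the other coalitions, choose at most $2n$ points of the segment $\ell\cap U$
  such that every point of the segment is within distance $1/n$ of one of them. If
  $H_S$ meets $\ell\cap U$, then one of the chosen points $w$ satisfies
  $|w(S)-q|\le n^{-1/2}$, and thus $|w(S)-s/n|\ge\varepsilon_1/2$. We have
  $\mu_S\le3n\int_0^1p^s(1-p)^{n-s}\,dp$. So (\ref{eq_hoeffding}), applied to the
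  vector $w-\frac1n\one$, bounds the contribution of these coalitions by
  $$
    2n\cdot3n\cdot2\exp\bigl(-\varepsilon_1^2n/(2C_0)\bigr)\le n^{-7}
  $$
  if $L_1$ is large enough.

  Hence (\ref{eq_layer}) is $O(n^{-3/2})\vol(\Sigma)$. By Lemma~\ref{lemma_tile},
  the target is close with probability $O(1/n)$. The theorem follows, since
  $\Vert\cdot\Vert_1\ge\Vert\cdot\Vert_2$ and $h_+\le h(q)+C\varepsilon_1$.
\end{proof}

\section{Implications for the design of voting rules}
\label{sec_implications}

In practice weights are often integers with a given sum $K$, such as a number of
seats or shares. Up to polynomial factors, the best error decreases like $1/K$
until $K$ reaches $2^n$, and larger weights bring no further gain.

\begin{Corollary}
  Let $\varphi\in\{\SSI,\PBI\}$, let $t$ be $B$-admissible, and let $K\ge n$ be an
  integer. Let $d_K(t)$ be the minimum of $\Vert\varphi([K/2;k])-t\Vert_1$ over all
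  $k\in\mathbb Z_{\ge0}^n$ with $k(N)=K$. With probability $1-O(n^{-2})$,
  $$
    cn\cdot\max\{1/K,2^{-n}\}\le d_K(t)\le n^C\cdot\max\{1/K,2^{-n}\}.
  $$
\end{Corollary}
\begin{proof}
  Each $w\in\Sigma$ is within $\Vert\cdot\Vert_1$-distance $n/K$ of some $k/K$. So
  Theorem~\ref{thm_upper} with $\theta=n/K$ gives the upper bound. There are
  $\binom{K+n-1}{n-1}\le(CK/n)^{n-1}$ vectors $k$. So Lemma~\ref{lemma_count} and
  Proposition~\ref{prop_lower} give the lower bound.
\end{proof}

Kurz \cite{kurz2020} asks how much is lost by admitting only weighted games as
voting rules. For the Penrose-Banzhaf index and typical targets, the loss is at
most a polynomial factor, even in comparison with all simple games.

\begin{Corollary}
  If $t$ is $B$-admissible, then with probability $1-O(n^{-2})$ every simple game
  $v$ satisfies $d_{\PBI}(t,\frac12)\le n^C\,\Vert\PBI(v)-t\Vert_1$.
\end{Corollary}
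\begin{proof}
  The numbers $2^{n-1}b_i(v)$ are integers between $0$ and $2^{n-1}$. So simple
  games have at most $2^{n^2}\le(C2^n)^{n-1}$ different Penrose-Banzhaf vectors. By
  Lemma~\ref{lemma_count}, with the stated probability all of them have distance at
  least $c2^{-n}$ from $t$. Now apply Theorem~\ref{thm_upper}.
\end{proof}

The numbers of different Shapley-Shubik and Penrose-Banzhaf vectors of weighted
games are tabulated in \cite{kurz2020} for $n\le8$. Both numbers are
$2^{n^2-O(n\log n)}$. Indeed, with fewer vectors Lemma~\ref{lemma_count} would
contradict Theorem~\ref{thm_upper}.

\section{Conclusions and directions for further research}
\label{sec_conclusion}

For all but a vanishing fraction of the simplex, weighted voting with a quota of
one half realizes a prescribed Shapley-Shubik or Penrose-Banzhaf distribution as
accurately as the number of weighted games permits, up to a polynomial factor. For
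the Shapley-Shubik index, every other fixed quota in $(0,1)$ is exponentially
worse.

Several questions remain open. We have not optimized the exponent $C$, and our
bounds are asymptotic rather than numerical guarantees for small bodies. We expect
that $n2^{-n}$ is the true order in Theorem~\ref{thm_main}(i). For the
Penrose-Banzhaf index with a fixed quota $q\ne\frac12$ we have only the lower
bound of Proposition~\ref{prop_lower}. Power is then not close to the weights in
general, see the example with two types of voters in \cite{kurz2018}, so that a
different smooth model is needed. Finally, our proof does not give an efficient
way to find weights of optimal accuracy, nor a test for whether a given target is
exceptional.

\appendix

\section{Delayed proofs}
\label{sec_delayed}

\begin{proof}[Proof of Lemma~\ref{lemma_model}]
  Carrying out the integration over $\tau$ gives
  $$
    b_i^*(x)=\alpha\,x_i\int_0^{y_0}\psi(yx_i)\,\Lambda(y)\,dy,\qquad
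    \Lambda(y)=\prod_{k\in N}\chi(yx_k),
  $$
  with the following data, where $m$ is an auxiliary exponent:
  \begin{align*}
    \SSI:&\quad \alpha=1, && y_0=8\lambda, && \chi(z)=1-z, &&
      \psi(z)=1/(1-z), && m=1;\\
    \PBI:&\quad \alpha=2/\pi, && y_0=\lambda/2, && \chi(z)=\cos z, &&
      \psi(z)=(\tan z)/z, && m=2.
  \end{align*}
  By (\ref{eq_moments}) all arguments $z=yx_k$ lie in $[0,\frac12]$. There we have
  $$
    e^{-2z^m}\le\chi(z)\le e^{-z^m/2},\quad 0\le\psi(z)-1\le Cz^m,\quad
    |\psi'(z)|+\Bigl|\frac{\chi'(z)}{\chi(z)}\Bigr|\le Cz^{m-1}.
  $$
  In particular $b_i^*>0$ and $e^{-Cny^m}\le\Lambda(y)\le e^{-cny^m}$. Let
  $\langle\cdot\rangle$ denote the average on $[0,y_0]$ with weight $\Lambda$. Since
  $ny_0^m\ge1$, we have $\int_0^{y_0}\Lambda\ge cn^{-1/m}$, and therefore
  $\langle y^m\rangle\le C/n$ and $\langle y^{2m}\rangle\le C/n^2$.

  Put $\kappa_i=\langle\psi(yx_i)\rangle-1$ and $\bar\kappa=\sum_kx_k\kappa_k/R$,
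  so that
  $$
    \Psi_i(x)=x_i\,\frac{1+\kappa_i}{1+\bar\kappa}.
  $$
  With $a_i=1+x_i$ we have $0\le\kappa_i\le Ca_i^2/n$ and $0\le\bar\kappa\le C/n$.
  Thus $|\Psi_i(x)-x_i|\le Cx_ia_i^2/n$. This gives the first assertion, since
  $a_i\le Cn^{1/4}$.

  Differentiating, with the covariance taken with respect to
  $\langle\cdot\rangle$, we get
  \begin{align*}
    \partial_j\kappa_i&=\delta_{ij}\langle y\psi'(yx_i)\rangle
      +\operatorname{Cov}\Bigl(\psi(yx_i)-1,\ y\frac{\chi'(yx_j)}{\chi(yx_j)}\Bigr),\\
    \partial_j\bar\kappa&=\frac1R\Bigl(\kappa_j-\bar\kappa
      +\sum_kx_k\,\partial_j\kappa_k\Bigr).
  \end{align*}
  Hence $|\partial_j\kappa_i|\le C\delta_{ij}a_i/n+Ca_i^2a_j/n^2$ and
  $|\partial_j\bar\kappa|\le Ca_j^2/n^2$. It follows that
  $$
    |\partial_j\Psi_i-\delta_{ij}|\le
    C\delta_{ij}\frac{a_i^2}{n}+C\frac{a_i^3a_j^2}{n^2}.
  $$
  By (\ref{eq_moments}), all absolute row and column sums of $\Psi'-I$ are
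  $O(n^{-1/4})$. So $\Vert\Psi'-I\Vert\le\frac12$ and $\det\Psi'>0$. The absolute
  values of all entries of $\Psi'-I$ sum to $O(1)$, so Hadamard's inequality gives
  $\det\Psi'\le C$.

  Injectivity follows from $\Vert\Psi'-I\Vert\le\frac12$ and the convexity of
  $\Omega$. For $z\in\Omega_M$, the box $\prod_j[z_j/2,2z_j]$ lies in $\Omega$ and
  is mapped into itself by $x\mapsto z+x-\Psi(x)$. Brouwer's theorem yields an $x$
  with $\Psi(x)=z$.
\end{proof}

Lemma~\ref{lemma_good} requires two auxiliary results. Fix $J$ with
$1\le|J|\le2$, and put
$$
  R_J=x(N\setminus J),\quad
  I_J=[qR_J-n^{1/3},\,qR_J+n^{1/3}],\quad
  \Pi(p,z)=\prod_{k\notin J}\bigl(1+p(e^{zx_k}-1)\bigr).
$$
In the next two proofs the constants $c$ and $C$ do not depend on $L$. We call a
quantity \emph{negligible} if its absolute value is at most $n^{C-cL}$, provided
that $L$ is large and $n$ is large in terms of $L$.

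\begin{Lemma}
  \label{lemma_contour}
  For $x\in\Omega$ and $\tau\in I_J$, the difference
  $$
    \frac1{2\pi}\int_{-\lambda}^{\lambda}e^{-\ii\xi\tau}
    \int_{q-\varepsilon}^{q+\varepsilon}\Pi(p,\ii\xi)\,dp\,d\xi\ -\ \gamma_J
  $$
  is negligible.
\end{Lemma}
\begin{proof}
  Let $p_\pm=q\pm\varepsilon$. For complex $z\ne0$ we integrate along segments and
  define
  $$
    A_\pm(z)=\int_{-8\lambda/z}^{p_\pm}\Pi(p,z)\,dp
    =\frac1z\int_{-p_\pm z}^{8\lambda}\prod_{k\notin J}
    \Bigl(1-y\,\frac{e^{zx_k}-1}{z}\Bigr)dy.
  $$
  Both functions are holomorphic except for a simple pole at $0$ with residue
  $\gamma_J$. The first term in the statement equals
  $\frac1{2\pi\ii}\int_{-\ii\lambda}^{\ii\lambda}e^{-z\tau}(A_+(z)-A_-(z))\,dz$.
  Let $\Gamma_+$ be the left and $\Gamma_-$ the right half of the circle
  $|z|=\lambda$, both running from $-\ii\lambda$ to $\ii\lambda$. By the residue
  theorem, the difference in the statement is
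  \begin{equation}
    \label{eq_residue}
    \frac1{2\pi\ii}\int_{\Gamma_+}e^{-z\tau}A_+(z)\,dz
    -\frac1{2\pi\ii}\int_{\Gamma_-}e^{-z\tau}A_-(z)\,dz.
  \end{equation}

  Let $|z|=\lambda$, and note that $\lambda\max_kx_k\to0$. The $k$th factor of
  $\Pi(p,z)$ has modulus at most $1-4\lambda x_k$ at $p=-8\lambda/z$, and at least
  $1-2\lambda x_k$ at $p=p_\pm$. It is affine in $p$, so its modulus on the segment
  between these points is largest at $p_\pm$. The segment has length at most $9$.
  Hence $|A_\pm(z)|\le9\,|\Pi(p_\pm,z)|$.

  With $\sigma^2=\sum_{k\notin J}x_k^2$, Taylor expansion gives
  $$
    \ln\bigl|e^{-z\tau}\Pi(p_\pm,z)\bigr|
    =(p_\pm R_J-\tau)\re z
    +p_\pm(1-p_\pm)\,\sigma^2\Bigl((\re z)^2-\frac{\lambda^2}2\Bigr)+O(\lambda^3n).
  $$
  On $\Gamma_\pm$ the first summand is at most
  $-(\varepsilon R_J-n^{1/3})\,|\re z|$. Since $\varepsilon=\sqrt L\,\lambda$, for
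  large $L$ this is at most $-\sigma^2\lambda\,|\re z|$, which absorbs the term
  containing $(\re z)^2$. So the right hand side is at most
  $-c\lambda^2n+o(1)=-cL\ln n+o(1)$, and (\ref{eq_residue}) is negligible.
\end{proof}

The objects $g_J$, $g_J^*$, and $I_J$ depend only on the coordinates outside $J$.
Let $\Omega^J$ be the set of all vectors that agree outside $J$ with some element
of $\Omega$.

\begin{Lemma}
  \label{lemma_local}
  Let $x=Y$ be random as in Lemma~\ref{lemma_good}. If $L$ is large enough in terms
  of $B$ and $q$, then for large $n$
  $$
    \E\Bigl[1\{Y\in\Omega^J\}\int_{I_J}|g_J-g_J^*|\Bigr]\le n^{-20}.
  $$
\end{Lemma}
\begin{proof}
  It suffices to show that the expectation is negligible. Let $\pi_1(S)$ be the
  probability that the random coalition in $N\setminus J$ equals $S$ and that its
  parameter satisfies $|p-q|\le\varepsilon$. Let $\pi_2(S)=\pi_1(S)$ if
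  $\bigl||S|-qn\bigr|\le2\varepsilon n$, and $\pi_2(S)=0$ otherwise. For $k=1,2$,
  let $g_k$ be the part of $g_J$ that corresponds to $\pi_k$, and let
  $\hat\pi_k(\xi)=\sum_S\pi_k(S)e^{\ii\xi x(S)}$. Put
  $$
    g_0(\tau)=\frac1{2\pi}\int_{-\lambda}^{\lambda}
    e^{-\ii\xi\tau}\hat\pi_1(\xi)\,d\xi.
  $$

  Three of the four differences along $g_J,g_1,g_2,g_0,g_J^*$ are negligible in
  $L^1(I_J)$ for every $x\in\Omega^J$:
  \begin{itemize}
    \item If $|p-q|>\varepsilon$ and $x(S)+\eta Z\in I_J$, then
    $|x(S)-pR_J|\ge\varepsilon R_J/2$. So $\int_{I_J}(g_J-g_1)$ is negligible by
    (\ref{eq_hoeffding}) and (\ref{eq_moments}).
    \item The total mass of $\pi_1-\pi_2$ is negligible by (\ref{eq_hoeffding}). It
    bounds both $\int|g_1-g_2|$ and $\sup|\hat\pi_1-\hat\pi_2|$, for every $x$.
    \item For $\PBI$ we have $g_0=g_J^*$. For $\SSI$, the difference $g_0-g_J^*$ is
    negligible on $I_J$ by Lemma~\ref{lemma_contour}.
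  \end{itemize}
  By the Cauchy-Schwarz inequality it remains to show that $\E\int|g_2-g_0|^2$ is
  negligible. Let $\hat Z(\xi)=\E e^{\ii\xi Z}$. Plancherel's identity gives
  $$
    2\pi\,\E\int|g_2-g_0|^2=\int\E\bigl|\hat\pi_2(\xi)\hat Z(\eta\xi)
    -\hat\pi_1(\xi)\,1\{|\xi|\le\lambda\}\bigr|^2\,d\xi.
  $$
  We split this integral into three ranges.

  For $|\xi|\le\lambda$ the integrand is negligible, since
  $|\hat Z(\eta\xi)-1|\le\eta$ and $\eta$ is exponentially small.

  For $\lambda<|\xi|\le n$ we may replace $\hat\pi_2$ by $\hat\pi_1$. By
  independence and (\ref{eq_char}),
  $$
    \E|\hat\pi_1(\xi)|^2\le\max_{|p-q|\le\varepsilon}\ \prod_{k\notin J}
    \bigl(1-2p(1-p)\,\E(1-\cos\xi Y_k)\bigr)\le e^{-c\lambda^2n}=n^{-cL}.
  $$

  For $|\xi|>n$, the first bound in (\ref{eq_char}) gives
  $$
    \E|\hat\pi_2(\xi)|^2\le\sum_{S,S'}\pi_2(S)\pi_2(S')
    \Bigl(\frac{3B}{n}\Bigr)^{|S\triangle S'|}
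    \le\Bigl(1+\frac{3B}n\Bigr)^n\max_S\pi_2(S).
  $$
  Let $n'=n-|J|$. If $\pi_2(S)>0$ and $s=|S|$, then $|s/n'-q|\le3\varepsilon$, and
  so
  $$
    \pi_2(S)\le\max_p\,p^s(1-p)^{n'-s}=2^{-n'h(s/n')}\le4\cdot2^{-nh_-}
    =4\eta\,n^{-L}.
  $$
  Since $\int|\hat Z(\eta\xi)|^2\,d\xi\le2\pi/\eta$, this range contributes at most
  $Cn^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_good}]
  We first define $\cG$. Let $1\le|J|\le2$ and $K\subseteq J$. In $qR-x(K)$, each
  $x_j$ with $j\in J$ has the coefficient $q$ or $q-1$. So for $x=Y$, given the
  coordinates outside $J$, this number has a density bounded by $C$. It lies in
  $I_J$ whenever $x\in\Omega$. Thus Lemma~\ref{lemma_local} implies
  $$
    \E\bigl[1\{Y\in\Omega\}\,|g_J-g_J^*|(qR-x(K))\bigr]\le Cn^{-20}.
  $$
  By Markov's inequality and a union bound, the conditions
  \begin{equation}
    \label{eq_densities}
    \int_{I_J}|g_J-g_J^*|\le n^{-15},\qquad
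    |g_J-g_J^*|(qR-x(K))\le n^{-15}\qquad\text{for all }J,K
  \end{equation}
  fail on a subset of $\Omega$ of probability $O(n^{-3})$.

  Let $\delta=\eta+\theta\sup_\Omega R\le\eta+Cn\theta$. With $S$ a random
  coalition in $N\setminus\{i\}$ in the $i$th summand, put
  $$
    \zeta(x)=\sum_{i\in N}\Pr\bigl(|x(S)-qR|\le\delta\ \text{ or }\
    |x(S)+x_i-qR|\le\delta\bigr).
  $$
  Integrating the $i$th summand over $Y_i$ shows that $\E\zeta(Y)\le Cn\delta$. Let
  $\cG$ consist of all $x\in\Omega$ that satisfy (\ref{eq_densities}) and
  $\zeta(x)\le n^3\delta$. Then $\Pr(Y\in\Omega\setminus\cG)=O(n^{-2})$.

  Now let $x\in\cG$. We claim that
  \begin{equation}
    \label{eq_raw}
    \begin{gathered}
      \Vert\beta-b^*\Vert_\infty\le2n^{-15},\qquad
      \bigl\Vert(\beta-b^*)'|_V\bigr\Vert\le n^{-13},\\
      \Vert b^*\Vert_1\ge\tfrac34,\qquad \bigl\Vert(b^*)'|_V\bigr\Vert\le n.
    \end{gathered}
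  \end{equation}
  The first bound follows from (\ref{eq_blur}), (\ref{eq_densities}), and
  $\omega\le4\eta/R$. For derivatives along $V$ we may treat $R$ and $\tau=qR$ as
  constants.

  Consider $\PBI$. Here
  $g_{\{i\}}(y)=\frac12\bigl(g_{\{i,j\}}(y)+g_{\{i,j\}}(y-x_j)\bigr)$ for $j\ne i$,
  so that
  $$
    \partial_i\bar b_i=g_{\{i\}}(\tau-x_i),\qquad
    \partial_j\bar b_i=\tfrac12\bigl(g_{\{i,j\}}(\tau-x_i-x_j)
    -g_{\{i,j\}}(\tau-x_j)\bigr).
  $$
  The same formulas hold for $b^*$ and $g^*$. Moreover, $|g_J^*|\le1$ and
  $|\partial_j\omega|\le\frac{2\eta}{R}\,g_{\{j\}}(\tau-x_j)\le\eta$. With
  (\ref{eq_densities}) this gives both bounds on derivatives in (\ref{eq_raw}). By
  the proof of Lemma~\ref{lemma_model},
  $\Vert b^*\Vert_1\ge\frac2\pi R\int_0^{y_0}\Lambda\ge c\sqrt n$.

  Consider $\SSI$. Here $b_i^*=x_i\gamma_{\{i\}}$, and all partial derivatives of
  $b_i^*$ are at most $1$ in absolute value. We have $\sum_i\bar b_i=1$ and
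  $\sum_ib_i^*=1-\prod_k(1-8\lambda x_k)$. The last product and its partial
  derivatives are $O(e^{-c\lambda n})$. So it only remains to bound the bilinear
  form
  $$
    E(u,\tilde u)=\langle u,(\bar b-b^*)'\,\tilde u\rangle,\qquad u,\tilde u\in V.
  $$
  This form is symmetric. For $\bar b$, symmetry holds because
  $\bar b-\frac1n\one$ is a gradient on the hyperplane of constant $R$, see the
  proof of Lemma~\ref{lemma_injective}. For $b^*$, it follows from
  $$
    \partial_jb_i^*-\partial_ib_j^*
    =(x_j-x_i)\int_0^{8\lambda}y\prod_{k\ne i,j}(1-yx_k)\,dy
    =\gamma_{\{j\}}-\gamma_{\{i\}},
  $$
  since a matrix with these entries vanishes as a form on $V$. For a random
  coalition $S$ in $N\setminus\{i,j\}$ we have
  $b_i(v)-b_j(v)=\E[v(S\cup\{i\})-v(S\cup\{j\})]$. This gives the first of the
  identities
  $$
    \bar b_i-\bar b_j=\int_{\tau-x_i}^{\tau-x_j}g_{\{i,j\}},\qquad
    b_i^*-b_j^*=(x_i-x_j)\,\gamma_{\{i,j\}},
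  $$
  and the second follows from the definition of $\gamma_J$. Differentiating in the
  direction $e_i-e_j$ and using (\ref{eq_densities}), we obtain
  $$
    |E(e_i-e_j,e_i-e_j)|=\bigl|g_{\{i,j\}}(\tau-x_i)+g_{\{i,j\}}(\tau-x_j)
    -2\gamma_{\{i,j\}}\bigr|\le2n^{-15}.
  $$
  Polarization gives $|E(e_i-e_n,e_j-e_n)|\le3n^{-15}$. Hence
  $|E(u,\tilde u)|\le3n^{-14}\Vert u\Vert_2\Vert\tilde u\Vert_2$, which completes
  the proof of (\ref{eq_raw}).

  The Jacobian matrix of the normalization $y\mapsto y/y(N)$ is
  $\bigl(I-y\one^{\top}/y(N)\bigr)/y(N)$. At $y=\beta$ and $y=b^*$ these matrices
  have norm $O(\sqrt n)$, and they differ by $O(n^{-13})$. Since $R\le Cn$, the
  bounds (\ref{eq_raw}) and the chain rule imply (\ref{eq_close}).

  Finally, let $\tilde w\in\Sigma$ with $\Vert\tilde w-x/R\Vert_1\le\theta$. The
  games $[q;\tilde w]$ and $[qR+\eta Z;x]$ agree on all coalitions with
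  $|x(S)-qR|>\delta$. So $\Vert b([q;\tilde w])-\bar b(x)\Vert_1\le\zeta(x)$. As
  $\Vert\beta\Vert_1\ge\frac12$, normalization yields
  $$
    \Vert\varphi([q;\tilde w])-T(x)/R\Vert_1\le4\bigl(\zeta(x)+n\,\omega(x)\bigr)
    \le Cn^3\delta\le n^4\eta+n^5\theta.\qedhere
  $$
\end{proof}

\end{document}
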